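# A Nearly Cubic Barrier for Sparse Factorization in Stochastic Kriging with Tensor Markov Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor Markov kernels on sparse grids give stochastic kriging a low sample complexity and a sparse inverse kernel matrix. With simulation noise, the exact predictor is obtained by factorizing this inverse plus a diagonal matrix. We determine what the factorization costs. In fixed dimension $d\ge2$, on a truncated sparse grid of $n$ points and for almost all noise variances, sparse Cholesky factorization in the best ordering takes $\Theta((n/\log n)^3)$ operations. No other design removes this barrier. Under a regularity condition met by the Brownian and Laplace kernels, every design with integrated mean squared error at most $\varepsilon$ requires $\Omega(\varepsilon^{-3}\log^{3(d-3)}(1/\varepsilon))$ operations. Among hierarchical dyadic designs the optimal order is $\varepsilon^{-3}\log^{6(d-2)}(1/\varepsilon)$. A thinned sparse grid attains it, and the usual sparse grid misses it by a factor $\log^3(1/\varepsilon)$. We also prove a sharp trade-off between sample size and off-diagonal rank for approximate kernels. The bounds concern elimination and low-rank structure and do not apply to iterative solvers.

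*Key words:* stochastic kriging; tensor Markov kernel; sparse grid; experimental design; Cholesky factorization; rank-width; lower bound

## 1. Introduction

A simulation metamodel has two costs: running the simulation and processing its output. For stochastic kriging (Ankenman et al. 2010), the first is governed by the number $n$ of design points. The second is ordinarily of order $n^3$, because a dense covariance matrix must be factorized.

Ding and Zhang (2020) address both costs by combining tensor Markov (TM) kernels with truncated sparse grid (TSG) designs. In dimension $d$, given enough replications, they reach mean squared error (MSE) $\varepsilon$ with $O(\varepsilon^{-1}\log^{2(d-1)}(1/\varepsilon))$ design points. They also show that the kernel matrix $K$ has an explicit sparse inverse. To account for noise with diagonal covariance $\Sigma$, their Algorithm 5 computes a sparse Cholesky factorization of $K^{-1}+\Sigma^{-1}$. They describe this step as fast but give no operation count.

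The sample size leaves no room for improvement in order, at least for the Brownian field (Papageorgiou and Wasilkowski 1990). The present paper asks how far the factorization can be improved. One may reorder the unknowns, add latent variables, or change the design. The last option is the hardest to exclude. A design may contain any number of points, and special positions can cause cancellations, as they do on sparse grids. We show that none of these options saves more than a power of $\log(1/\varepsilon)$.

### 1.1. Main Contributions

Write $\ell=\log(1/\varepsilon)$. Unless stated otherwise, $d\ge2$ is fixed. Statements involving $\varepsilon$ use Assumption 1, which covers the Brownian motion, Brownian bridge and Laplace kernels. Costs are the usual counts of sparse elimination. For $K^{-1}+\Sigma^{-1}$ they are exact for almost every $\Sigma$.

First, for every TM kernel, we show that the best factorization on a TSG takes $\Theta((n/\log n)^2)$ storage and $\Theta((n/\log n)^3)$ operations. The underlying lower bound is explicit in $d$. It also gives the exact order $(n/d)^3$ for classical sparse grids of fixed level at least three as $d\to\infty$.

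Second, we prove a lower bound for all designs. Integrated MSE at most $\varepsilon$ forces $\Omega(\varepsilon^{-3}\ell^{3(d-3)})$ operations, whatever the ordering and the latent variables.

Third, we find the exact order $\varepsilon^{-3}\ell^{6(d-2)}$ for hierarchical dyadic designs. This class contains dyadic lattices and anisotropic, adaptive and truncated sparse grids. The optimum is attained by deleting a vanishing fraction of a sparse grid, which saves a factor $\ell^3$. In the plane, the full lattice is also optimal. It is therefore asymptotically cheaper to factorize than a sparse grid of equal accuracy.

Last, we consider replacing the kernel by a surrogate whose hierarchical off-diagonal ranks are at most $w$. Uniform MSE $\varepsilon$ then requires $nw^{d-1}=\Omega(\varepsilon^{-d})$. With enough replications, this is attained for all $1\le w\le\varepsilon^{-1}\ell^{-2}$.

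### 1.2. Related Work

Plumlee (2014) gives fast algorithms for noiseless kriging on sparse grids, and Chen et al. (2022) develop sparse representations for Matérn kernels. For noisy data, Yadav et al. (2023) and Højlund et al. (2026) combine fast matrix–vector products with iterative solvers. The latter note that their direct inversion on downward closed grids is available only without noise. We know of no earlier superlinear lower bound for the noisy factorization on sparse grids, or of one that holds over all designs.

For a planar $J\times J$ mesh, nested dissection takes $O(J^3)$ operations (George 1973), which is optimal (Hoffman et al. 1973). Those results concern one given graph. To let the graph vary, we use the real-matrix analogue of rank-width (Oum and Seymour 2006). Its link to elimination combines the path criterion of Rose et al. (1976) with the nullity theorem (Fiedler and Markham 1986), and we claim no novelty for that link.

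Our proofs use a graph of dyadic boxes, which in the plane is a butterfly network. The routing argument for its bisection width is classical (Leighton 1992). Hume et al. (2022) obtain the same order for the related Diestel–Leader graph. We pass to higher dimensions by the recursion of Carlen et al. (2003). The resulting variance inequality is a discrete counterpart of the one for the flat Kac model in Caputo (2008). Our count of empty boxes follows the orthogonal function method of Roth (1954). The main new step converts cuts of the box graph into rank bounds for arbitrarily placed points.

Section 2 describes the model and the cost of factorization, and Section 3 describes the designs. Section 4 states the results, and Section 5 concludes. The proofs are in the supplemental material.

## 2. Stochastic Kriging

Let $\mathsf Y$ be a centered Gaussian process on $(0,1)^d$ with kernel $k$. A design $\mathcal X$ is a set of $n$ points, and $K=k(\mathcal X,\mathcal X)$. The vector $\bar Y$ of sample means equals $\mathsf Y(\mathcal X)$ plus independent Gaussian noise with positive diagonal covariance $\Sigma$. The predictor is
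$$\widehat{\mathsf Y}(x)=k(x,\mathcal X)(K+\Sigma)^{-1}\bar Y.\tag{1}$$
Let $e_1(\mathcal X)$ and $e_\infty(\mathcal X)$ be the integral and the supremum over $x$ of $\operatorname{Var}[\mathsf Y(x)\mid\mathsf Y(\mathcal X)]$. The integrated MSE of (1) is at least $e_1$, so lower bounds stated with $e_1$ hold for every allocation of replications. For bounded $k$, the maximal MSE tends to $e_\infty$ as $\Sigma\to0$. We state upper bounds with $e_\infty$.

### 2.1. Tensor Markov Kernels

A TM kernel has the form
$$k(x,x')=\prod_{j=1}^dk_j(x_j,x'_j),\qquad k_j(s,t)=p_j(s\wedge t)\,q_j(s\vee t),$$
where $p_j,q_j$ are positive on $(0,1)$ and $\theta_j=p_j/q_j$ is strictly increasing. Thus $k_j$ is the kernel of $\mathsf Y_j(s)=q_j(s)\mathsf B(\theta_j(s))$, with $\mathsf B$ a Brownian motion. Put
$$\omega_j(s,t)=p_j(t)q_j(s)-p_j(s)q_j(t),$$
which is positive for $s<t$.

**Assumption 1.** The functions $p_j,q_j$ are Lipschitz, and there is $c>0$ with $\omega_j(s,t)\ge c(t-s)$ for all $j$ and $0<s<t<1$.

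For Brownian motion and the Brownian bridge, $\omega_j(s,t)=t-s$. For the Laplace kernel $e^{-\lambda|s-t|}$, it equals $2\sinh(\lambda(t-s))$. Below, $c$ and $C$ denote positive constants that may depend on $d$ and $k$.

### 2.2. The Cost of Factorization

Let $M$ be positive definite with an ordered index set $V$. Its graph joins distinct indices $u,u'$ when $M_{uu'}\ne0$. The *pattern* of column $u$ of the Cholesky factor consists of $u$ and all later indices reachable from $u$ by a path whose interior vertices precede $u$ (Rose et al. 1976). Let $\kappa_u$ be the size of this pattern. The *storage* is $\sum_u\kappa_u$. The *work* is $\sum_u\kappa_u^2$, the conventional operation count up to a constant factor.

**Definition 1 (Representation).** We call $M$ a *representation* for $\mathcal X$ if $V\supseteq\mathcal X$ and the $\mathcal X\times\mathcal X$ block of $M^{-1}$ is one of $K^{\pm1}$, $(K+\Sigma)^{\pm1}$ and $(K^{-1}+\Sigma^{-1})^{\pm1}$.

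Both $K+\Sigma$ and $K^{-1}+\Sigma^{-1}$ are representations. So is the posterior precision matrix of any nondegenerate Gaussian model that extends $\mathsf Y(\mathcal X)$ by latent variables, such as values at additional grid points.

**Definition 2 (Width).** A *cluster tree* is a rooted binary tree whose leaves are the points of $\mathcal X$. A *cluster* is the set of leaves below a node. The *width* of $\mathcal X$ is
$$w(\mathcal X)=\min_{\text{trees}}\ \max_{\text{clusters }A}\ \operatorname{rank}k(A,\mathcal X\setminus A).$$

The width is also a lower bound on the rank of any exact hierarchically semiseparable form of $K+\Sigma$ or its inverse.

**Proposition 1.**

(i) *For every representation and every ordering, $\max_u\kappa_u\ge w(\mathcal X)$. The storage is at least $w(\mathcal X)^2/2$, and the work is at least $w(\mathcal X)^3/3$.*

(ii) *For almost every $\Sigma$ and every ordering, all entries in the pattern of the Cholesky factor of $K^{-1}+\Sigma^{-1}$ are nonzero.*

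Part (ii) applies with probability one when $\Sigma$ is formed from sample variances of Gaussian outputs.

## 3. Sparse Grid Experimental Designs

Index the open dyadic intervals by binary words: $I_\emptyset=(0,1)$, and $I_{v0},I_{v1}$ are the left and right halves of $I_v$. A tuple of words $v=(v_1,\dots,v_d)$ defines the box $R_v=\prod_jI_{v_j}$. Its *shape* is the vector of word lengths, and its *depth* $|v|$ is their sum. We identify $v$ with the center of $R_v$. The set $U_m$ of tuples of depth $m$ has size
$$N_m=2^m\binom{m+d-1}{d-1}.$$

The classical sparse grid of level $\tau$ is $\mathcal X^{\rm SG}_\tau=U_0\cup\dots\cup U_{\tau-1}$. A TSG of level $\tau$ is any design between $\mathcal X^{\rm SG}_\tau$ and $\mathcal X^{\rm SG}_{\tau+1}$.

**Definition 3 (Hierarchical Design).** A finite set of tuples is *hierarchical* if it is closed under deleting the last letter of any one word.

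Every TSG is hierarchical. So is the set $\mathcal X(\Lambda)$ of all tuples whose shapes lie in a finite downward closed set $\Lambda$.

**Definition 4 (Thinned Sparse Grid).** With $|a|=\sum_ja_j$, the thinned sparse grid of depth $m\ge2$ is $\mathcal X(\Lambda_m)$, where
$$\Lambda_m=\{a:\ |a|\le m,\ \ |a|-a_1/3\le m-\log_2m\}.$$

Only points with $a_1<3\log_2m$ are removed from $\mathcal X^{\rm SG}_{m+1}$. They form a fraction $O(\log m/m)$ of that grid.

## 4. Computational Complexity

### 4.1. Truncated Sparse Grids

**Theorem 1.** *Let $k$ be any TM kernel, $d\ge2$, and $\mathcal X$ a TSG of level $\tau\ge2$ with $n$ points.*

(i) *We have*
$$w(\mathcal X)\ge\frac{|\mathcal X^{\rm SG}_\tau|}{384\,\tau d\min(\tau,d)}.$$

(ii) *For fixed $d$, $w(\mathcal X)\asymp n/\log n$. The least storage and work over all representations and orderings have orders $(n/\log n)^2$ and $(n/\log n)^3$.*

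(iii) *For $\mathcal X=\mathcal X^{\rm SG}_\tau$ with fixed $\tau\ge3$ and $d\to\infty$, the three orders are $n/d$, $(n/d)^2$ and $(n/d)^3$.*

*In (ii) and (iii), an explicit ordering of $K^{-1}+\Sigma^{-1}$ attains the stated storage and work.*

The cost is caused by the noise. By Lemma EC.1, $K^{-1}$ has a Cholesky factor with at most $3^dn$ nonzero entries. That sparsity depends on exact cancellations, and a generic diagonal perturbation destroys them.

**Remark 1.** Theorem 1 is consistent with the short running times reported by Ding and Zhang. Their experiments with $d\ge50$ use subsets of $\mathcal X^{\rm SG}_3$. There, eliminating the points of depth two leaves at most $2d+1$ unknowns. In their example with $d=16675$, the design lies in $\mathcal X^{\rm SG}_2$ and the graph of $K^{-1}$ is a star.

### 4.2. Arbitrary Designs

**Theorem 2.** *Fix $d\ge2$ and a TM kernel.*

(i) *Under Assumption 1, for all small $\varepsilon$, every finite design with $e_1(\mathcal X)\le\varepsilon$ satisfies*
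$$w(\mathcal X)\ge c\,\varepsilon^{-1}\ell^{d-3}.$$
*Every representation, in every ordering, therefore has storage $\Omega(\varepsilon^{-2}\ell^{2(d-3)})$ and work $\Omega(\varepsilon^{-3}\ell^{3(d-3)})$.*

(ii) *For all small $\delta$, if every open dyadic box of volume at least $\delta$ meets $\mathcal X$, then $w(\mathcal X)\ge c/(\delta\log(1/\delta))$.*

Dense factorization on a TSG of accuracy $\varepsilon$ costs $O(\varepsilon^{-3}\ell^{6(d-1)})$. By part (i), no design and no sparsity pattern improve on it by more than a power of $\ell$. Part (ii) gives width $\Omega(n/\log n)$ for designs that meet every box of volume $C/n$, such as digital nets with bounded quality parameter.

### 4.3. Optimal Hierarchical Designs

**Theorem 3.** *Fix $d\ge2$ and a TM kernel satisfying Assumption 1. Put $w_\varepsilon=\varepsilon^{-1}\ell^{2(d-2)}$. For all small $\varepsilon$, the following hold.*

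(i) *Every hierarchical design with $e_1\le\varepsilon$ has width at least $cw_\varepsilon$.*

(ii) *Some thinned sparse grid has $e_\infty\le\varepsilon$ and $O(\varepsilon^{-1}\ell^{2(d-1)})$ points. On it, $K^{-1}+\Sigma^{-1}$ can be factorized with storage $O(w_\varepsilon^2)$ and work $O(w_\varepsilon^3)$.*

(iii) *Every TSG with $e_1\le\varepsilon$ has width at least $cw_\varepsilon\ell$.*

The quantity $w_\varepsilon$ is the order of the sample size in dimension $d-1$. The best sparse factorization on a hierarchical design thus costs as much as a dense factorization in one dimension less.

**Remark 2.** For $d=2$, a dyadic lattice with $J\asymp1/\varepsilon$ points per side has $e_\infty\le\varepsilon$, by Lemma EC.2. Its inverse kernel matrix has a nine-point stencil, so nested dissection takes $O(\varepsilon^{-3})$ work (George 1973). A TSG of equal accuracy has far fewer points but needs $\Omega(\varepsilon^{-3}\ell^3)$ work.

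### 4.4. Approximation Methods

Suppose that $k$ is replaced in (1) by a positive semidefinite kernel $\tilde k$, while the response is still $\mathsf Y$. We say that $\tilde k$ has *width at most $w$* if every finite subset of $(0,1)^d$ has width at most $w$ under $\tilde k$. Examples are Nyström and random feature kernels of rank $w$, and independent local models of rank $w$. Multiresolution models (Katzfuss 2017) with at most $w$ basis functions along each chain of nested regions also qualify.

**Theorem 4.** *Fix $d\ge2$ and a TM kernel satisfying Assumption 1. Let $\varepsilon$ be small and $w\ge1$ an integer.*

(i) *If a surrogate of width at most $w$ and a design of size $n$ give MSE at most $\varepsilon$ at every $x$, then $nw^{d-1}\ge c\,\varepsilon^{-d}$.*

(ii) *If $w\le\varepsilon^{-1}\ell^{-2}$, there are a surrogate of width $O(w)$ and a design of size $O(\varepsilon^{-d}/w^{d-1})$ that give MSE at most $\varepsilon$ at every $x$, for all sufficiently small $\Sigma$.*

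At sample sizes of the order used by Ding and Zhang, the least surrogate width therefore has order $\varepsilon^{-1}\ell^{-2}$. Bounded width requires $\Omega(\varepsilon^{-d})$ points, as many as a full lattice.

## 5. Concluding Remarks

In fixed dimension and under Assumption 1, sparse factorization for stochastic kriging costs $\varepsilon^{-3}$ up to logarithmic factors, even with the best design. We have determined those factors for hierarchical designs. For arbitrary designs, the least width lies between the orders $\varepsilon^{-1}\ell^{d-3}$ and $\varepsilon^{-1}\ell^{2(d-2)}$, and we have not closed this gap.

Our bounds do not cover all algorithms. On a hierarchical design, conjugate gradients solves one system in $O(n^2)$ operations in exact arithmetic, and interpolating the sample means without regard to $\Sigma$ takes $O(n)$. Fast matrix multiplication could lower the exponent of the work, although not that of the storage. A nearly linear method for the noisy predictor must avoid forming the Cholesky factor.

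# Supplemental Material

## EC.1. Elimination and Width

**Proof of Proposition 1.** *Part (i).* For positive definite $P$ and a partition $(A,B)$ of its indices,
$$(P^{-1})_{AB}=-P_{AA}^{-1}P_{AB}(P^{-1})_{BB},\qquad\text{so}\qquad\operatorname{rank}(P^{-1})_{AB}=\operatorname{rank}P_{AB}.\tag{EC.1}$$
Adding a diagonal matrix leaves $P_{AB}$ unchanged. All six matrices in Definition 1 therefore have the same off-diagonal ranks.

Let $r=\max_u\kappa_u$. We build a cluster tree on $V$ by visiting the indices in order. On reaching $u$, take those components of the graph on the earlier indices that are adjacent to $u$. Merge them one at a time, and then merge the result with $\{u\}$. All outside neighbors of each resulting cluster lie in the pattern of column $u$. At the end, merge the components of the whole graph.

Every cluster $A$ satisfies $\operatorname{rank}M_{A,V\setminus A}\le r$, singletons trivially so. By (EC.1), the same holds for $M^{-1}$. Passing to submatrices gives $\operatorname{rank}k(A\cap\mathcal X,\mathcal X\setminus A)\le r$. Deleting the leaves outside $\mathcal X$ shows that $w(\mathcal X)\le r$.

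Now let $u_1<\dots<u_r$ be the pattern of a longest column. For $i<j$, the indices $u_i$ and $u_j$ are joined by a path whose interior precedes $u_i$. Hence $\kappa_{u_i}\ge r-i+1$, and summation gives both cost bounds.

*Part (ii).* Let $u'\ne u$ be in the pattern of column $u$, and let $E$ be the set of indices preceding $u$. The corresponding Cholesky entry is a positive multiple of $\det M_{E\cup\{u'\},E\cup\{u\}}$. This is a polynomial in the variables $s_i=\Sigma_{ii}^{-1}$, $i\in E$.

Take a shortest path from $u$ to $u'$ with interior $F\subseteq E$. The coefficient of the monomial $\prod_{i\in E\setminus F}s_i$ is $\pm\det(K^{-1})_{F\cup\{u'\},F\cup\{u\}}$. The path has no chords, so in path order this matrix is triangular with nonzero diagonal. The polynomial is thus nonzero. There are finitely many such polynomials over all orderings, and their zero sets have measure zero. ∎

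## EC.2. Innovations and Prediction Error

This section gives the form of the hierarchical expansion that we need; compare Bungartz and Griebel (2004) and the supplement of Ding and Zhang (2020).

Let $I_v=(a,b)$ have midpoint $\mu$. The *stencil* of the word $v$ is $\{a,\mu,b\}\cap(0,1)$. Its elements correspond to prefixes of $v$. They include $v$ and, if $v\neq\emptyset$, its parent. Let $Z_{j,v}$ be $\mathsf Y_j(\mu)$ minus its conditional expectation given the other stencil values.

The regression coefficients are $\omega_j(\mu,b)/\omega_j(a,b)$ and $\omega_j(a,\mu)/\omega_j(a,b)$ when both endpoints are present. They are $q_j(\mu)/q_j(a)$ or $p_j(\mu)/p_j(b)$ when only one is. All are nonzero. By the Markov property, $Z_{j,v}$ is uncorrelated with $\mathsf Y_j(s)$ for $s\notin I_v$. If $v'\ne v$ and $|v'|\le|v|$, the stencil of $v'$ avoids $I_v$. Distinct words therefore have uncorrelated innovations.

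For a tuple $v$, apply the tensor product of these $d$ functionals to $\mathsf Y$, and call the result $Z_v$. Its stencil is the product of the $d$ stencils. Covariances factor over coordinates. So the $Z_v$ are independent, and $Z_v$ is independent of $\mathsf Y$ outside $R_v$.

**Lemma EC.1.** *On a hierarchical design, $K^{-1}=H^\top D^{-1}H$. Here $D$ is positive diagonal, $H_{zz}=1$, and $H_{zx}\ne0$ exactly when $x$ lies in the stencil of $z$.*

*Proof.* The design contains the stencil of each of its points. Hence $(Z_v)_{v\in\mathcal X}=H\mathsf Y(\mathcal X)$, where $H$ is triangular when the points are sorted by depth. Independence gives $HKH^\top=D$. ∎

**Lemma EC.2.** *Suppose that Assumption 1 holds.*

(i) *For any design, the number $E_r$ of boxes of depth $r$ that contain no design point is at most $C4^re_1(\mathcal X)$.*

(ii) *For downward closed $\Lambda$, $e_\infty(\mathcal X(\Lambda))\le C\sum_{a\notin\Lambda}2^{-|a|}$.*

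*Proof.* The Lipschitz condition gives $\mathbb E(\mathsf Y_j(s)-\mathsf Y_j(t))^2\le C|s-t|$ and $|\omega_j(s,t)|\le C|s-t|$. In particular, $\operatorname{Var}Z_{j,v}\le C|I_v|$.

(i) For $a<s\le\mu$, the Brownian bridge formula gives
$$\operatorname{Cov}(\mathsf Y_j(s),Z_{j,v})=q_j(s)q_j(\mu)\frac{(\theta_j(s)-\theta_j(a))(\theta_j(b)-\theta_j(\mu))}{\theta_j(b)-\theta_j(a)}.$$
Here $\theta_j(a)$ is read as $0$ if $a=0$, and we let $\theta_j(b)\to\infty$ if $b=1$. The right side decreases when the interval shrinks. Taking $a',b'=\mu\mp|I_v|/4$, we find for $\mu-|I_v|/8<s<\mu$ that
$$\operatorname{Cov}(\mathsf Y_j(s),Z_{j,v})\ge\frac{\omega_j(a',s)\,\omega_j(\mu,b')}{\omega_j(a',b')}\ge c|I_v|.$$
For a tuple $v$, it follows that $\int\operatorname{Cov}(\mathsf Y(x),Z_v)^2dx/\operatorname{Var}Z_v\ge c4^{-|v|}$. The innovations of empty boxes are independent of each other and of the data. Bessel's inequality now yields $e_1\ge c4^{-r}E_r$.

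(ii) Put $g_{j,i}(s)=\sum_{|v|=i}\operatorname{Cov}(\mathsf Y_j(s),Z_{j,v})^2/\operatorname{Var}Z_{j,v}$. Then $k_j(s,s)-\sum_{i'<i}g_{j,i'}(s)$ is the variance of $\mathsf Y_j(s)$ given the points of depth less than $i$. This variance is at most $C2^{-i}$. Hence $g_{j,i}\le C2^{-i}$ and $\sum_ig_{j,i}(s)=k_j(s,s)$. The data and the innovations on $\mathcal X(\Lambda)$ span the same space, so
$$\operatorname{Var}[\mathsf Y(x)\mid\mathsf Y(\mathcal X(\Lambda))]=\sum_{a\notin\Lambda}\prod_jg_{j,a_j}(x_j).\tag{EC.2}$$
The claim follows. ∎

## EC.3. An Isoperimetric Inequality for Dyadic Boxes

Let $\Gamma_m$ be the bipartite graph on $U_m\cup U_{m-1}$ that joins $z\in U_m$ to each tuple obtained by deleting the last letter of one word. Degrees are at most $\min(m,d)$ in $U_m$ and equal to $2d$ in $U_{m-1}$.

**Lemma EC.3.** *Let $d\ge2$ and $m\ge1$. Let $f$ map the vertices of $\Gamma_m$ to $\{0,1\}$, and let $e$ count the edges on which $f$ changes. With variance taken under the uniform law on $U_m$,*
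$$e\ge\frac{2N_m}{9(m+1)}\operatorname{Var}f.$$

*Proof.* *Step 1: the plane.* Let $d=2$. For words $x,y$ of length $m$, the pairs of prefixes $(x_{\le i},y_{\le m-i})$, $0\le i\le m$, lie on a path $\gamma(x,y)$ in $\Gamma_m$. For independent uniform $x,y$, this path uses a given edge with probability at most $2^{-m}$.

Take four independent uniform words. The paths $\gamma(x,y)$, $\gamma(x,y')$ and $\gamma(x',y')$ have connected union. Independent uniform choices of $i$ on the first and third paths produce two independent uniform elements of $U_m$. If $f$ differs at these elements, it changes along one of the three paths. Thus
$$2\operatorname{Var}f\le3e\,2^{-m}.\tag{EC.3}$$

*Step 2: reduction to pairs of coordinates.* For uniform $v\in U_m$ and real $f$, let $V_{ij}$ be the expected conditional variance of $f$ given all words except $v_i,v_j$. We claim that
$$\operatorname{Var}f\le\frac3{d+1}\sum_{i<j}V_{ij}.\tag{EC.4}$$
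This is an identity for $d=2$. Let $d\ge3$, and define $Tg(v_1)=\mathbb E[g(v_2)\mid v_1]$. By exchangeability, $T$ is self-adjoint. It annihilates functions whose mean is zero at each word length. The lengths form a uniform composition of $m$, so
$$\mathbb E\left[\binom{|v_2|}{r}\,\middle|\,v_1\right]=\binom{m-|v_1|}{r}\Big/\binom{r+d-2}{r}.$$
Comparing leading coefficients shows that the remaining eigenvalues of $T$ are $(-1)^r/\binom{r+d-2}{r}$ for $0\le r\le m$. On centered functions, its spectrum therefore lies in $[-1/(d-1),\,2/(d(d-1))]$.

The $d\times d$ matrix with zero diagonal and unit off-diagonal entries has eigenvalues $d-1$ and $-1$. For centered $g_j$, we obtain
$$\mathbb E\Big(\sum_jg_j(v_j)\Big)^2=\sum_j\|g_j\|^2+\sum_{i\ne j}\langle g_i,Tg_j\rangle\le\Big(1+\frac2d\Big)\sum_j\|g_j\|^2.$$
Choose $g_j=\mathbb E[f\mid v_j]-\mathbb Ef$. Then $\sum_j\|g_j\|^2=\operatorname{Cov}(f,\sum_jg_j(v_j))$, and Cauchy–Schwarz gives $\sum_j\|g_j\|^2\le(1+2/d)\operatorname{Var}f$. Consequently,
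$$\frac{(d-2)(d+1)}d\operatorname{Var}f\le\sum_j\mathbb E\operatorname{Var}(f\mid v_j)\le\frac{3(d-2)}d\sum_{i<j}V_{ij}.$$
The last step applies (EC.4) in dimension $d-1$, conditionally on $v_j$. Induction proves (EC.4).

*Step 3: summation.* Fixing all but two words gives a copy of the planar graph $\Gamma_r$ for some $r\le m$. The copy has probability $(r+1)2^r/N_m$, and it contributes no variance if $r=0$. Each edge lies in $d-1$ copies. By (EC.3) and (EC.4),
$$\operatorname{Var}f\le\frac3{d+1}\cdot\frac{3(m+1)}{2N_m}(d-1)e.\qquad∎$$

**Lemma EC.4.** *Let $\pi$ map all but at most $N_m/(96d(m+1))$ vertices of $\Gamma_m$ into $\mathcal X$. Suppose that no point is the image of more than $N_m/4$ elements of $U_m$. Then every cluster tree has a cluster $A$ that splits at least $N_m/(48(m+1))$ edges, meaning that one endpoint is mapped into $A$ and the other into $\mathcal X\setminus A$.*

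*Proof.* Weight each point by its number of preimages in $U_m$. The total weight $W$ lies in $[3N_m/4,N_m]$, and each leaf has weight at most $W/3$. Descend from the root to the heavier child until the weight is at most $2W/3$. The cluster $A$ so reached has weight in $[N_m/4,2N_m/3]$.

The indicator of $\pi^{-1}(A)$ thus has variance at least $3/16$. By Lemma EC.3, it changes on at least $N_m/(24(m+1))$ edges. Since degrees are at most $2d$, at most $N_m/(48(m+1))$ edges touch an unmapped vertex. ∎

## EC.4. Analysis of Hierarchical Designs

**Proposition EC.1.** *If a hierarchical design omits at most $N_m/(96d(m+1))$ vertices of $\Gamma_m$, then*
$$w(\mathcal X)\ge\frac{N_m}{192(m+1)\,d\min(m,d)}.$$

*Proof.* Deleting points cannot increase the width, so we may assume that all points have depth at most $m$. A point $z$ of depth $m$ then lies in no stencil but its own. Lemma EC.1 gives $(K^{-1})_{zy}=H_{zy}/D_{zz}$. For $y$ of depth $m-1$, this entry is nonzero exactly when $zy$ is an edge of $\Gamma_m$.

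Given a cluster tree, apply Lemma EC.4 with $\pi$ the identity, noting that $N_m\ge4$. After exchanging $A$ and its complement if necessary, at least $N_m/(96(m+1))$ edges join $A\cap U_m$ to $(\mathcal X\setminus A)\cap U_{m-1}$. The corresponding block of $K^{-1}$ has that many nonzero entries, with at most $\min(m,d)$ per row and $2d$ per column.

If the block has rank $\rho$, then $\rho$ of its rows span all the others. It therefore has at most $\rho\min(m,d)$ nonzero columns, and at most $2d\rho\min(m,d)$ nonzero entries. The result follows from (EC.1). ∎

**Proposition EC.2.** *Order a hierarchical design by decreasing length of the first word. Let $h_v$ count the points whose first word is $v$. For $M=K^{-1}+\Sigma^{-1}$, each such point $x$ has $\kappa_x\le3h_v$. Hence the storage is at most $3\sum_vh_v^2$ and the work is at most $9\sum_vh_v^3$.*

*Proof.* Let $O$ be the set of design points whose first coordinate lies in $I_v$. Suppose that $y\in O$ is adjacent to $y'\notin O$. By Lemma EC.1, both lie in the stencil of some $z\in\mathcal X$. The first word of $z$ extends that of $y$, and hence extends $v$. So the first coordinate of $y'$ is an endpoint of $I_v$. Moreover, $(v,y'_2,\dots,y'_d)\in\mathcal X$, because its words are prefixes of those of $z$.

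Thus $O$ has at most $2h_v$ outside neighbors, all ordered after $x$. A path from $x$ through earlier points cannot leave $O$ before its last step. Within $O$, only points with first word $v$ can equal or follow $x$. This gives $\kappa_x\le3h_v$. ∎

### EC.4.1. Proof of Theorem 1

For (i), apply Proposition EC.1 with $m=\tau-1$. Since $N_r\ge2N_{r-1}$, we have $N_{\tau-1}\ge|\mathcal X^{\rm SG}_\tau|/2$. The lower bounds in (ii) and (iii) follow from (i) and Proposition 1.

For fixed $d$, we have $n\asymp2^\tau\tau^{d-1}$ and $h_v\le C2^{\tau-|v|}\tau^{d-2}$. There are $2^i$ words of length $i$, so the sums in Proposition EC.2 converge geometrically. This gives the upper bounds in (ii).

For fixed $\tau$, we have $n\asymp d^{\tau-1}$. Eliminate the points of depth $\tau-1$ first. They are mutually nonadjacent, and each has $\kappa_x\le3^{\tau-1}$. Only $O(d^{\tau-2})$ points remain. The storage is $O(n+d^{2(\tau-2)})$ and the work is $O(n+d^{3(\tau-2)})$. For $\tau\ge3$, this proves (iii). In both cases, Proposition 1(i) bounds the width by the longest column. ∎

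### EC.4.2. Proof of Theorem 3

A hierarchical design meets $R_v$ exactly when it contains $v$. By Lemma EC.2(i), it omits at most $C\varepsilon4^m$ vertices of $\Gamma_m$. Choose $m$ as the largest integer with
$$2^m\le c_0\,\varepsilon^{-1}\ell^{d-2},\tag{EC.5}$$
where $c_0$ is a small constant. For small $\varepsilon$, we have $\ell\le m\le2\ell$. Since $N_m/(m+1)\asymp2^mm^{d-2}$, Proposition EC.1 applies and gives (i).

For (ii), we use the estimate $\sum_{r>t}2^{-r}(r+1)^{d-2}\le C2^{-t}m^{d-2}$, valid for real $t\le m$, with the sum over integers $r\ge0$. Lemma EC.2(ii) yields
$$e_\infty(\mathcal X(\Lambda_m))\le C2^{-m}m^{d-1}+C\sum_{i\ge0}2^{-i}\,2^{-(m-\log_2m-2i/3)}m^{d-2}\le C2^{-m}m^{d-1}.$$
We may therefore take $2^m\asymp\varepsilon^{-1}\ell^{d-1}$, which gives the stated sample size. By the definition of $\Lambda_m$,
$$h_v\le C2^mm^{d-3}2^{-2|v|/3}\le Cw_\varepsilon2^{-2|v|/3}.$$
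Both $\sum_i2^i2^{-4i/3}$ and $\sum_i2^i2^{-2i}$ converge, so Proposition EC.2 completes (ii).

For (iii), a TSG of level $\tau$ misses every box of depth $\tau+1$. Lemma EC.2(i) gives $\varepsilon\ge c2^{-\tau}\tau^{d-1}$. Hence $\tau\ge c\ell$ and $2^\tau\ge c\varepsilon^{-1}\ell^{d-1}$. Theorem 1 then gives width at least $c\varepsilon^{-1}\ell^{2d-3}$. ∎

## EC.5. Analysis of Arbitrary Designs

For a general design there is no formula for $K^{-1}$. We work instead with submatrices of $K$ that are triangular up to a correction of low rank.

**Lemma EC.5.** *Let $\mathcal C$ be a set of tuples with common shape $a$. For each $y\in\mathcal C$, let $\alpha_y\in A$ and $\beta_y\in B$ be points of $R_y$. Suppose that, for every $j$, the coordinate $\alpha_{y,j}$ lies in the open first three quarters of $I_{y_j}$, and $\beta_{y,j}$ lies in its open last quarter. Then, for every integer $b\ge0$,*
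$$|\mathcal C|\le2^{db}\operatorname{rank}k(A,B)+4^d2^{|a|}\sum_{j:\,a_j>b}2^{-a_j}.$$

*Proof.* Put $J=\{j:a_j>b\}$. Divide $\mathcal C$ into classes according to the words $y_j$ with $j\notin J$. There are at most $\prod_{j\notin J}2^{a_j}\le2^{db}$ classes. Fix one class, and consider the square matrix $G=(k(\alpha_y,\beta_{y'}))$ indexed by it.

For $j\notin J$, we always have $\alpha_{y,j}<\beta_{y',j}$. The $j$th factor of $G$ is then $p_j(\alpha_{y,j})q_j(\beta_{y',j})$. It only rescales rows and columns, so we discard it.

For $j\in J$, use the identity
$$k_j(s,t)=q_j(s)p_j(t)-\omega_j(s,t)\mathbf 1\{s<t\}$$
to write the $j$th factor as $P_j-W_j$, where $P_j$ has rank one. The entry $W_j(y,y')$ is positive if $I_{y_j}$ equals or lies to the left of $I_{y'_j}$, and it is zero otherwise. The rows of $W_j$ with a given word $y_j$ have the same support and span a space of dimension at most two. Hence $\operatorname{rank}W_j\le2^{a_j+1}$.

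Expand the entrywise product of the matrices $P_j-W_j$ over $j\in J$. The term containing all the $W_j$ is triangular in the lexicographic order of $(y_j)_{j\in J}$, and its diagonal is nonzero. So it has full rank. If $J$ is empty, the class is a singleton and this term is $(1)$.

Each of the fewer than $2^d$ other terms omits some $W_j$. Rank is submultiplicative under entrywise products. The size of the class is therefore at most
$$\operatorname{rank}G+4^d\Big(\prod_{i\in J}2^{a_i}\Big)\sum_{j\in J}2^{-a_j}.$$
Now use $\operatorname{rank}G\le\operatorname{rank}k(A,B)$ and sum over the classes. ∎

**Proposition EC.3.** *Let $m\ge2$. If a design satisfies $E_{m+d}+E_{m+2d-1}\le N_m/(96d(m+1))$, then $w(\mathcal X)\ge c2^m/m$ for every TM kernel, where $c$ depends only on $d$.*

*Proof.* For $z\in U_m$, let $\pi(z)$ be a design point in $\prod_jI_{z_j0}$, if there is one. For $y\in U_{m-1}$, let $\pi(y)$ be a design point in $\prod_jI_{y_j11}$, if there is one. At most $E_{m+d}+E_{m+2d-1}$ vertices remain unmapped. A point lies in at most one box of each shape, so it has at most $N_m2^{-m}\le N_m/4$ preimages in $U_m$.

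Given a cluster tree, take $A$ from Lemma EC.4. Put $B=\mathcal X\setminus A$ and $\rho=\operatorname{rank}k(A,B)$. After exchanging $A$ and $B$ if necessary, at least
$$\frac{N_m}{192d(m+1)}\ge c_12^mm^{d-2}$$
vertices $y\in U_{m-1}$ have $\pi(y)\in B$ and a neighbor $z$ with $\pi(z)\in A$. For these vertices, set $\alpha_y=\pi(z)$ and $\beta_y=\pi(y)$.

The interval $I_{z_j0}$ is the first half, the first quarter or the third quarter of $I_{y_j}$. The interval $I_{y_j11}$ is its last quarter. So Lemma EC.5 applies to each shape.

There are at most $m^{d-1}$ shapes of depth $m-1$, and at most $m^{d-2}$ of them have a prescribed value of $a_j$. Summing over the shapes gives
$$c_12^mm^{d-2}\le2^{db}m^{d-1}\rho+d\,4^d2^{-b}\,2^mm^{d-2}.$$
Choose $b$, depending only on $d$, such that $d\,4^d2^{-b}\le c_1/2$. Then $\rho\ge c2^m/m$. ∎

**Proof of Theorem 2.** For (i), Lemma EC.2(i) gives $E_{m+d}+E_{m+2d-1}\le C\varepsilon4^m$. Choose $m$ by (EC.5) with $c_0$ small enough. Proposition EC.3 then gives $w(\mathcal X)\ge c\varepsilon^{-1}\ell^{d-3}$, and Proposition 1 gives the costs.

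For (ii), take the largest $m$ with $2^{-(m+2d-1)}\ge\delta$. Both counts of empty boxes vanish, and Proposition EC.3 applies. ∎

## EC.6. Analysis of Surrogate Kernels

**Proof of Theorem 4.** *Part (i).* Let $\mathcal T=\{1/4+i/(2J):1\le i\le J\}^d$, where $J$ is chosen below. Any $\mathcal T'\subseteq\mathcal T$ with $|\mathcal T'|\ge r^d$ contains $r$ points whose $j$th coordinates are distinct, for some $j$. We claim that the covariance matrix of $\mathsf Y$ at these points has least eigenvalue at least $c_2/J$.

On $[1/4,3/4]$, the kernel $k_i(s,t)-\theta_i(1/4)q_i(s)q_i(t)$ is positive semidefinite, and $q_i$ is bounded away from zero. By the Schur product theorem, it suffices to prove the claim for Brownian motion at the $r$ times $\theta_j(x_j)$. By Assumption 1, these times are separated from each other and from zero by at least $c/J$. The tridiagonal precision matrix then has norm at most $4J/c$, which proves the claim.

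The vector of predictions at the $r$ points lies in a fixed subspace of dimension at most $\operatorname{rank}\tilde k(\mathcal T',\mathcal X)$. If this rank is at most $r/2$, projecting onto the orthogonal complement shows that the average MSE is at least $c_2/(2J)$. With $J=\lfloor c_2/(4\varepsilon)\rfloor$, this exceeds $\varepsilon$. Hence
$$|\mathcal T'|\ge r^d\quad\Longrightarrow\quad\operatorname{rank}\tilde k(\mathcal T',\mathcal X)>r/2.\tag{EC.6}$$
In particular, $n>J/2$. Put $t=(8w)^d$. If $J^d<2t$, then $w>J/16$ and the result follows.

Otherwise, take a cluster tree on $\mathcal X\cup\mathcal T$ whose off-diagonal ranks under $\tilde k$ are at most $w$. Repeatedly select a minimal cluster that contains at least $t$ unassigned points of $\mathcal T$, and make all its unassigned points a *piece*. Each piece contains between $t$ and $2t$ points of $\mathcal T$, and fewer than $t$ are left at the end. The number $P$ of pieces is therefore at least $J^d/(4t)$.

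A piece is a selected cluster with its $s\ge0$ maximal selected proper subclusters removed. The block of $\tilde k$ between the piece and its complement has rank at most $(1+s)w$. Each selected cluster is removed in this way at most once, so these ranks sum to at most $2Pw$. Applying (EC.6) with $r=8w$ to every piece $D$ gives
$$4Pw\le\sum_D\operatorname{rank}\tilde k(D\cap\mathcal T,\mathcal X)\le n+2Pw.$$
Thus $n\ge2Pw\ge cJ^d/w^{d-1}$.

*Part (ii).* It suffices to obtain MSE $O(\varepsilon)$ and then rescale $\varepsilon$. Partition the cube into cubic cells of side $h=1/\lceil1/(w\varepsilon)\rceil$. Then $h\asymp w\varepsilon$ and $h\le\ell^{-2}$. Carry out the construction of Section EC.2 inside each cell. Formula (EC.2) remains valid, now with $g_{j,0}\le C$ and $g_{j,i}\le Ch2^{-i}$ for $i\ge1$.

Put $t_u=(h\ell)^u/(\varepsilon\ell)$ for $1\le u\le d$. Let $\Lambda$ consist of $0$ and all shapes $a$ with $2^{|a|}\le t_u$, where $u$ is the number of nonzero entries of $a$. The sequence $t_u$ is nonincreasing and bounded by $1/\varepsilon$, so $\Lambda$ is downward closed. The number of design points in a cell is at most
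$$1+C\sum_ut_u\ell^{u-1}=1+\frac{Ch}{\varepsilon}\sum_u(h\ell^2)^{u-1}=O(w).$$
By (EC.2), the conditional variance given these points is at most $C\sum_uh^ut_u^{-1}\ell^{u-1}=O(\varepsilon)$. By continuity, this holds on the closed cell.

On each cell, let $\tilde k$ be the Nyström kernel of that cell's design points, and set $\tilde k=0$ between different cells. A cluster tree that first merges points within cells shows that $\tilde k$ has width $O(w)$. The total sample size is $O(wh^{-d})=O(\varepsilon^{-d}/w^{d-1})$. As $\Sigma\to0$, the MSE converges uniformly to the local conditional variance bounded above. ∎
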